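# Static Analysis of Graph Transformations under Schemas with Counting and Disjunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boneva, Groz, Hidders, Murlak, and Staworko proved that type checking, equivalence, and schema elicitation are EXPTIME-complete for graph transformations whose rule bodies are acyclic conjunctive two-way regular path queries. Their schemas have one label per node, no disjunction, and no cardinality above one. We lift these three restrictions. Rule bodies remain acyclic, and node constructors of arity at least two keep a single label. A source schema may be any sentence of the guarded two-variable logic with counting, and a target schema any Boolean combination of labels and unnested number restrictions.

Equivalence remains EXPTIME-complete. So does type checking if the numbers in the target are written in unary and its lower bounds are at most one. With arbitrary lower bounds, type checking is coNEXPTIME-complete for unary numbers and coN2EXPTIME-complete for binary numbers. Finally, the tightest schema that describes the outputs by cardinality intervals is computable, with no prior limit on its numbers.

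## 1 Introduction

When a graph database is migrated or exposed through a view, one wants to know in advance which constraints the result will satisfy. These constraints often involve alternatives and numbers larger than one.

**Example 1.1.** In an infrastructure graph, every service runs on two or three hosts. A host has exactly one *in*-edge, leading to a rack or to a site, and a rack has exactly one, leading to a site. A view copies services and sites, and connects them by the rule

$$\mathit{at}(f(x),g(y))\leftarrow(\mathit{Service}\cdot\mathit{runsOn}\cdot(\mathit{in}+\mathit{in}\cdot\mathit{Rack}\cdot\mathit{in})\cdot\mathit{Site})(x,y).$$

Is every service present at two sites or more? It is not, because all its hosts may be at the same site. The tightest guarantee is the interval $[1,3]$. In every counterexample, paths through different hosts meet, so a search among tree-shaped inputs would miss the violation. ∎

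We study three problems posed by Boneva et al. [2]. *Type checking* asks whether all outputs of a transformation conform to a target schema. *Equivalence* asks whether two transformations always give the same output. *Schema elicitation* asks for the tightest schema of the outputs. In each case the inputs are the finite graphs conforming to a source schema.

The main theorem of [2] is that these problems are EXPTIME-complete for acyclic rule bodies and what we call *basic* schemas. Disjunction, multiple labels, and general cardinalities are left open there. The proof does not extend directly: it uses cycle reversing, which needs Horn constraints, and its reduction to query containment does not cover "at least two".

We keep acyclic bodies and require a single label only for constructors of arity at least two. Our contributions are as follows.

1. We extend the EXPTIME upper bounds to source schemas in the guarded two-variable logic with counting. Target schemas may use disjunction, multiple labels, upper bounds written in unary, and lower bounds at most one.
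2. We determine the cost of larger lower bounds. One constraint "at least two" makes type checking coNEXPTIME-complete, and binary numbers make it coN2EXPTIME-complete. Both hardness results hold for basic source schemas.
3. We compute the tightest interval schema of the outputs. To do so, we decide whether an acyclic query has boundedly many answers over all finite models of a source schema.

Dropping either of our two restrictions on transformations makes type checking undecidable.

Section 2 reviews related work and Section 3 fixes notation. Section 4 states the main theorem and reduces it to a satisfiability problem and a boundedness problem, treated in Sections 5 and 6. Section 7 concludes. The boundedness and hardness proofs are in the appendix.

## 2 Related Work

**Static analysis of graph transformations** in our sense originates in [2]. Seifer et al. [15] infer sound output constraints for a conjunctive fragment of G-CORE, without regular paths or qualified number restrictions.

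**Containment of path queries** under expressive constraints is well understood when infinite graphs are allowed [1, 4]. For finite graphs, Gutiérrez-Basulto et al. [7] handle cyclic queries under restrictions on the combination of inverses, counting, participation constraints, and concatenation. These results do not cover our source schemas together with two-way queries, nor constraints on the number of answers.

**Two-variable logics** supply our decision procedures, through two theorems of Pratt-Hartmann [12, 13]. We encode negated queries by rolling up [8], as in [2]. Describing a path in a finite graph by degree conditions is folklore; see [10] for related work on reachability. Sparse witnesses appear in [2, 4]. We obtain them by Stallings' folding, and we extend them to finite models by adapting his completion of an immersion to a finite cover [16].

**Hardness through cardinality restrictions** goes back to Tobies [18], whose torus with a unique origin we reuse. We also use counting modulo primes [17] and doubly exponential counters in the spirit of [9]. Our undecidability argument adapts an idea of Rudolph [14].

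## 3 Preliminaries

**Graphs.** A graph is a *finite* structure with unary relations (node labels) and binary relations (edge labels). We consider only the labels occurring in the instance at hand. The letter $R$ stands for an edge label $r$ or its inverse $r^-$.

For distinct nodes $u,v$, the *link* from $u$ to $v$ is the set of all $R$ containing $(u,v)$. If it is nonempty, $u$ and $v$ are *neighbours*. Trees, components, and cycles refer to the undirected simple graph of neighbours, so they ignore loops. The *cycle rank* of an undirected multigraph is its number of edges, minus its number of vertices, plus its number of components.

**Logic.** $\mathrm C^2$ is first-order logic with two variables, equality, and counting quantifiers. In its guarded fragment $\mathrm{GC}^2$, ordinary quantifiers apply freely to formulas with at most one free variable. All other quantification is guarded by a binary atom containing both variables.

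**Theorem 3.1 ([12, 13]).** *With numbers in binary, finite satisfiability is in NEXPTIME for $\mathrm C^2$ and in EXPTIME for $\mathrm{GC}^2$.*

**Schemas.** A *source schema* is a $\mathrm{GC}^2$ sentence, with numbers in binary. This includes all TBoxes of the description logic $\mathcal{ALCHIQ}$. A *target schema* is built with $\wedge$ and $\vee$ from literals

$$A,\qquad \neg A,\qquad \exists^{\ge n}R.K,\qquad \exists^{\le n}R.K,$$

where $A$ is a node label and $K$ is a set of node labels. The last two literals are *lower* and *upper bounds* on the number of $R$-successors with a label in $K$. A graph conforms to a target schema if each node has some label and satisfies the formula.

An *interval schema* lists the allowed labels and requires exactly one label per node. For each triple $(A,R,B)$ of allowed labels, it gives an interval $[l,u]$, possibly with $u=\infty$, for the number of $R$-successors labelled $B$ of any $A$-node. It is *basic* if always $l\le1$ and $u\in\{0,1,\infty\}$. The basic schemas are those of [2]. Interval schemas can be written both as source and as target schemas.

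**Queries.** A conjunctive two-way regular path query (C2RPQ) is a nonempty conjunction of atoms $\varphi(z,z')$, with some variables existentially quantified. Here $\varphi$ is a regular expression over steps $R$ and node tests $A$. A *match* is an assignment to all variables that satisfies the atoms. The atoms $A(z,z)$, $\epsilon(z,z)$, and $\varnothing(z,z)$ are *trivial* and are written with one argument. A query is *acyclic* if its nontrivial atoms form a forest on the variables, without loops or parallel edges.

For each atom we fix a linear-size automaton with $\epsilon$-transitions. It has an initial state $s_0$ with no incoming transition and a different final state $s_1$ with no outgoing transition. Its *product* with a graph has vertices $(a,s)$, for nodes $a$ and states $s$, and an arc for each possible execution of a transition. Thus $\varphi(a,a')$ holds iff $(a',s_1)$ is reachable from $(a,s_0)$.

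## 4 Graph Transformations

*Node constructors* are injective functions on tuples of nodes, with pairwise disjoint ranges. A *transformation* $T$ is a finite set of rules

$$A(f(\bar x))\leftarrow q(\bar x),\qquad r(f(\bar x),g(\bar y))\leftarrow q(\bar x,\bar y),$$

where $f,g$ are constructors and the head variables are distinct. We impose two restrictions.

- **(R1)** Every body $q$ is an acyclic C2RPQ.
- **(R2)** A constructor of arity at least two is used with at most one node label.

The output $T(G)$ consists of the facts obtained by instantiating heads with answers to bodies in $G$. In [2], constructors correspond one-to-one to labels, so (R2) holds. The empty input gives the empty output and can be ignored.

Given a source schema $S$, an *output* is a graph $T(G)$ with $G\models S$. Elicitation asks for a schema, in a given class, that contains all outputs and is least under containment of the sets of conforming graphs.

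**Theorem 4.1.** *For $\mathrm{GC}^2$ source schemas and transformations satisfying (R1) and (R2), the following hold.*

1. *Equivalence is EXPTIME-complete.*
2. *Type checking is*
   - *(a) EXPTIME-complete if the target has unary numbers and lower bounds at most 1;*
   - *(b) coNEXPTIME-complete if the target has unary numbers;*
   - *(c) coN2EXPTIME-complete if the target has binary numbers.*
3. *The least basic schema containing all outputs is computable in exponential time, and the least interval schema is computable. In both cases nonexistence is detected.*

*Hardness holds for basic source schemas and one constructor per label. In (b) and (c), it holds for interval targets with just one interval other than $[0,\infty]$. In (b), this interval is $[2,\infty]$.*

EXPTIME-hardness is part of [2, Theorem 4.2]. Appendix B proves the other lower bounds, as well as the following.

**Proposition 4.2.** *If either (R1) or (R2) is dropped, type checking under $\mathrm{GC}^2$ source schemas is undecidable, even if the only number restriction in the target is one lower bound 2.*

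We obtain the upper bounds by describing counterexamples. A *test* is a conjunction of

- *path atoms* $\varphi(z,z')$, which may form cycles;
- *negations* $\neg q(\bar u)$;
- *closures* $\forall\bar y\,(q(\bar u,\bar y)\to\bar y\in L)$, where $L$ is a nonempty list of tuples of variables.

Each $q$ is an acyclic C2RPQ, and the tuple $\bar u$ substituted into it may repeat variables. A test is *satisfiable modulo $S$* if some assignment satisfies it in some finite model of $S$. Theorem 5.1 decides this in NEXPTIME, and in EXPTIME when there are no closures. To assert a C2RPQ in a test, we add its atoms with fresh names for its quantified variables.

**Equivalence.** Two outputs differ iff one contains a fact that the other lacks. This is expressed by asserting the body of one rule and negating the bodies of all rules with the same head in the other transformation. These tests have no closures, which proves part 1.

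**Type checking.** Let $Q_{f,A}(\bar x)$ be the union of the bodies that give $f(\bar x)$ the label $A$. Let $Q_{f,R,g}(\bar x,\bar y)$ be the union of those that create an $R$-step from $f(\bar x)$ to $g(\bar y)$. The node $f(\bar x)$ exists iff some $Q_{f,A}$ or some $\exists\bar y\,Q_{f,R,g}$ holds. To detect an unlabelled node, we assert one such disjunct and negate all disjuncts of all $Q_{f,A}$. If one of these tests is satisfiable, type checking fails.

Suppose that none is. We define a union $Q^K_{f,R,g}$ selecting the successors $g(\bar y)$ with a label in $K$. If $g$ has arity at least two, then by (R2) its nodes all have the same label, and we take either $Q_{f,R,g}$ or the empty union. Otherwise we take all conjunctions $q(\bar x,\bar y)\wedge q'(\bar y)$ with $q\in Q_{f,R,g}$, $q'\in Q_{g,B}$, and $B\in K$. These are acyclic because $q$ and $q'$ share at most one variable.

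Now guess a constructor $f$, a disjunct asserting that $f(\bar x)$ exists, and a set of literals whose falsity makes the target formula false. Express the falsity of each literal as follows.

- For $A$, negate every disjunct of $Q_{f,A}(\bar x)$. For $\neg A$, guess and assert one.
- For $\exists^{\le n}R.K$, guess $n+1$ terms $g_j(\bar y_j)$ with fresh variables, and assert a guessed disjunct of each $Q^K_{f,R,g_j}(\bar x,\bar y_j)$. For any two terms with the same constructor, guess a coordinate where they differ and add the corresponding negation $\neg\epsilon(y,y')$.
- For $\exists^{\ge n}R.K$, guess fewer than $n$ terms with fresh variables. For each $g$, let $L_g$ list the arguments of the guessed $g$-terms. For each $q\in Q^K_{f,R,g}$, add the closure with list $L_g$, or the negation $\neg\exists\bar y\,q(\bar x,\bar y)$ if $L_g$ is empty.

Type checking fails iff some guess gives a satisfiable test. With unary numbers the guesses and tests have polynomial size, which gives (b). Lower bounds at most 1 produce no closures, so enumerating the guesses gives (a). Rewriting binary numbers in unary gives (c).

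**Schema elicitation.** Using tests without closures, we check that every output node has exactly one label. If not, no interval schema contains the outputs. Otherwise we find in the same way the labels that occur in outputs. For each triple $(A,R,B)$ of these labels, let $l$ and $u$ be the minimum and the supremum of the corresponding count, over all $A$-nodes of all outputs.

The intervals $[l,u]$ define the least schema. Indeed, any interval schema containing the outputs allows these labels, and its intervals contain ours. If $A$ occurs in outputs but $R$ or $B$ does not, its interval for $(A,R,B)$ contains 0. Rounding our intervals outwards gives the least basic schema, and this needs only polynomially many instances of (a).

To find $l$ exactly, we type check the lower bounds $1,2,\dots$ until one fails. To find $u$, we restrict each $Q^{\{B\}}_{f,R,g}$ to $A$-nodes $f(\bar x)$, just as we restricted its other end to $B$-nodes. For each resulting disjunct $q$ and each $y\in\bar y$, let $N_{q,y}$ be the threshold that Theorem 6.1 gives for the projection of $q$ to $(\bar x,y)$. Put
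$$N^*=\sum_{f,g,q}\ \prod_{y\in\bar y}N_{q,y}.$$
If some node has more than $N^*$ successors of the counted kind, then some projection exceeds its threshold, and so $u=\infty$. It therefore suffices to type check the upper bounds $0,\dots,N^*$.

Thus the upper bounds of Theorem 4.1 follow from Theorems 5.1 and 6.1.

## 5 Satisfiability modulo Schema

**Theorem 5.1.** *Satisfiability of tests modulo $\mathrm{GC}^2$ sentences is in NEXPTIME. For tests without closures it is in EXPTIME.*

We represent each variable $z$ by a fresh node label $X_z$, its *marker*. We first encode negations and path atoms.

**Lemma 5.2.** *Given an acyclic C2RPQ $q(x_1,\dots,x_k)$ and Boolean combinations $\beta_1,\dots,\beta_k$ of node labels, one can compute in polynomial time a $\mathrm{GC}^2$ sentence with the following property. A graph can be expanded by fresh labels to a model of the sentence iff $q$ has no answer $\bar a$ with $\beta_i(a_i)$ for all $i$.*

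*Proof.* Root the trees of $q$ and direct its nontrivial atoms from child to parent, reversing expressions where needed. Take a label $M_x$ for each variable and $M_s$ for each state of each atom. The sentence says the following.

- A node is in $M_x$ whenever it satisfies the trivial atoms on $x$, the condition $\beta_i$ if $x=x_i$, and $M_{s_1}$ for the final state of every atom entering $x$.
- $M_x\subseteq M_{s_0}$ for the initial state of the atom leaving $x$.
- The pairs $(a,s)$ with $a\in M_s$ are closed under arcs of the product.
- $M_x$ is empty for some root $x$.

In the least solution of the first three conditions, $M_x$ is the set of nodes at which the subtree of $x$ has a match respecting the $\beta_i$. Every solution contains the least one, and the claim follows. ∎

For a path atom $\alpha=\varphi(z,z')$, introduce one fresh label per transition to *select* some of the arcs induced by that transition. This is an edge label for a step $R$ and a node label otherwise. A polynomial-size $\mathrm{GC}^2$ sentence $\mathit{Flow}_\alpha$ says that only existing arcs are selected and that:

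- each vertex has at most one incoming and at most one outgoing selected arc;
- $(a,s_0)$ has an outgoing selected arc iff $a\in X_z$;
- $(a,s_1)$ has an incoming selected arc only if $a\in X_{z'}$;
- any other vertex has an incoming selected arc iff it has an outgoing one.

**Lemma 5.3.** *In a finite model of $\mathit{Flow}_\alpha$, every $a\in X_z$ satisfies $\varphi(a,a')$ for some $a'\in X_{z'}$. Conversely, if $X_z=\{a\}$ and $a'\in X_{z'}$, then selecting a simple path from $(a,s_0)$ to $(a',s_1)$ gives a model.*

*Proof.* Follow selected arcs from $(a,s_0)$. No vertex repeats, since the first has no incoming arc and the others have at most one selected. The walk therefore stops, and it can stop only at some $(a',s_1)$ with $a'\in X_{z'}$. The converse is immediate. ∎

**The NEXPTIME bound.** Guess which variables are equal and merge them. State in $\mathrm C^2$ that the markers are pairwise disjoint singletons. Lemmas 5.2 and 5.3 then express negations and path atoms exactly.

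Consider a closure with list $L$. A tuple $\bar y$ is outside $L$ iff, for some proper prefix $\bar w$ of a tuple in $L$, it starts with $\bar w$ and its next coordinate differs from every $w'$ such that $\bar ww'$ is a prefix of a tuple in $L$. For fixed $\bar w$, this constrains each coordinate by a Boolean combination of markers. So the closure takes polynomially many applications of Lemma 5.2. We conjoin everything with $S$ and apply Theorem 3.1.

**Extending partial models.** $\mathrm{GC}^2$ cannot say that a marker is a singleton. For the EXPTIME bound we instead cut out a piece of a model that has one copy of each marker, and complete it to a new model.

Fix a $\mathrm{GC}^2$ sentence $\psi$, a finite model $G$, and a positive integer $\theta$ larger than all numbers in $\psi$. The *type* $\mathrm{tp}(a)$ of a node of $G$ is the set of subformulas of $\psi$ with at most one free variable that hold at $a$.

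Let $h$ map the nodes of a graph $H$ to nodes of $G$. We write $\deg_{\lambda,\tau}(v)$ for the number of neighbours $w$ of $v$ with link $\lambda$ and $\mathrm{tp}(h(w))=\tau$. In $G$ itself we use the identity map. We call $H$ a *patch over $G$* if there is an $h$ such that, for all $v,\lambda,\tau$:

- $v$ and $h(v)$ have the same labels and loops;
- if $\deg_{\lambda,\tau}(h(v))\le\theta$, then $\deg_{\lambda,\tau}(v)\le\deg_{\lambda,\tau}(h(v))$.

The map $h$ need not be a homomorphism.

**Lemma 5.4.** *Every patch over $G$ is a subgraph of a finite model of $\psi$.*

*Proof.* Take the same large even number of copies of each node of $G$, with its labels and loops. Identify each node $v$ of $H$ with its own copy of $h(v)$. Give every copy of $a$ exactly $\deg_{\lambda,\tau}(a)$ *stubs* of kind $(\mathrm{tp}(a),\lambda,\tau)$. The number of stubs of kind $(\sigma,\lambda,\tau)$ is even and equals the number of the *opposite* kind $(\tau,\lambda^-,\sigma)$.

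If a node $v$ of $H$ has more links of some kind than stubs, then $h(v)$ has more than $\theta$ links of that kind. Transfer the missing stubs to $v$ from copies of $h(v)$ outside $H$, taking at most one from any copy. Each donor keeps at least $\theta$ stubs of that kind.

Spend two opposite stubs on each link of $H$. The remaining stubs can be partitioned into opposite pairs, since the counts are still balanced, and still even for self-opposite kinds. Let $J$ be the set of these pairs, each oriented arbitrarily.

The new graph has nodes $(v,g)$, where $v$ is a copy and $g\in\mathbb Z_3^J$. Each has the labels and loops of $v$. A link of $H$ from $v$ to $w$ is placed from $(v,g)$ to $(w,g)$. A pair $j\in J$ from $v$ to $w$ places the link of its first stub from $(v,g)$ to $(w,g+e_j)$, where $e_j$ is the $j$-th unit vector. As the vectors $0$ and $\pm e_j$ are all different, links join distinct nodes and no two links coincide. The graph contains $H\times\{0\}$.

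Map each new node to the node of $G$ that it copies. This map is onto, and corresponding degrees $\deg_{\lambda,\tau}$ are equal or both at least $\theta$. We show by induction that it preserves the truth value of every subformula with at most one free variable. Atoms and Boolean connectives are clear, and unguarded quantifiers follow from surjectivity.

A witness for a guarded quantifier at a node is the node itself or a neighbour. The first case is preserved by induction. Whether a neighbour is a witness depends only on the link and on smaller subformulas with at most one free variable at the two ends. So in both graphs the number of such witnesses is a sum of degrees over the same pairs $(\lambda,\tau)$. These sums are equal or both at least $\theta$. ∎

**Folding.** An *immersion* $H\to G$ preserves labels and loops exactly, maps neighbours to neighbours with the same link, and is injective on the neighbours of each node. An immersed graph is a patch.

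Let $W$ be an undirected multigraph mapped to $G$ so that adjacent vertices go to neighbours. To *fold* $W$, repeatedly take two edges that leave one vertex towards vertices with the same image, and merge these edges and their other ends. A step removes one edge and at most one vertex, and keeps the number of components. Hence folding does not increase the cycle rank. When it stops, copying labels, loops, and links from $G$ gives an immersed graph.

**The EXPTIME bound.** Take a test without closures. We make its path atoms connect all variables by adding atoms with a fresh edge label, which does not affect satisfiability. Let $m$ be the number of path atoms and $\mathit{Flow}$ the conjunction of their sentences. Let $\psi$ be $S$ together with the sentences of Lemma 5.2 for all negations $\neg q(\bar u)$, where $\beta_i=X_{u_i}$. Types refer to $\psi$.

An *outline* $O$ is a simple graph $(U,E)$ with at most $2m$ vertices and $m$ edges. Each vertex $u$ has a candidate type $\tau_u$ and a fresh marker $X_u$. Each edge has a nonempty link $\lambda_{uv}=\lambda_{vu}^-$ over the labels introduced so far. Take a further edge label $\mathit{par}$, and a node label $Y_z$ for each marker $X_z$ of a variable or a vertex. A polynomial-size $\mathrm{GC}^2$ sentence $\mathit{Out}_O$ says the following.

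- **(O1)** $\mathit{par}$ is a partial function without loops, leading from children to parents.
- **(O2)** For each $z$ and each node $a$, the indicator $[a\in Y_z]$ equals $[a\in X_z]$ plus the number of children of $a$ in $Y_z$. Some parentless node belongs to all $Y_z$.
- **(O3)** The markers $X_u$ with $u\in U$ are pairwise disjoint, and nodes in $X_u$ have type $\tau_u$. Whenever $u$ and $v$ are adjacent in $O$, each node in $X_u$ has exactly one neighbour in $X_v$, and the link is $\lambda_{uv}$.
- **(O4)** Every link containing a selected edge joins a child and its parent, or is one of the links in (O3).

**Lemma 5.5.** *The test is satisfiable modulo $S$ iff $\psi\wedge\mathit{Flow}\wedge\mathit{Out}_O$ has a finite model for some outline $O$.*

*Proof.* Suppose the test holds in $G\models S$. Mark the assigned nodes and expand $G$ to a model of $\psi$. Form a multigraph with a vertex for each variable. For each path atom, add a path tracing the moves between distinct nodes in a witnessing walk; if there are none, identify its ends. Folding gives a connected patch $H$ of cycle rank at most $m$ in which all path atoms hold.

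By Lemma 5.4, $H$ is contained in a model $G'$ of $\psi$. The nodes representing the variables carry their markers, so they also satisfy the negations in $G'$. Reset the markers to these single nodes and reinterpret the auxiliary labels by Lemma 5.2. Select simple product paths inside $H$. Let $\mathit{par}$ be a rooted spanning tree of $H$. The at most $m$ other links of $H$ and their endpoints define $O$, with $X_u=\{u\}$. Let $Y_z$ consist of the node marked $X_z$ and its ancestors. All the sentences now hold.

Conversely, let $G$ be a model. Take a parentless node belonging to all $Y_z$. It forms a finite tree with its descendants, and by (O2) this tree contains exactly one node $a_z$ of each marker $X_z$. Let $H$ consist of the nodes of the tree, with their labels and loops, and the links between children and parents. For each edge $uv$ of $O$, add the link $\lambda_{uv}$ from $a_u$ to $a_v$. By (O3), these two nodes are distinct and neither is the parent of the other, since $\lambda_{uv}$ does not involve $\mathit{par}$.

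The added link at $a_u$ replaces its unique link into $X_v$ in $G$. The two links are equal and lead to nodes of the same type. Hence $H$ is a patch over $G$. By (O4), every node has the same numbers of selected edges of each label and direction in $H$ as in $G$, so $H\models\mathit{Flow}$. By Lemma 5.3, the assignment $z\mapsto a_z$ satisfies the path atoms in $H$. Extend $H$ to a model of $\psi$ by Lemma 5.4. The path atoms remain true, and $\psi$ ensures both $S$ and the negations. ∎

There are exponentially many outlines, and each is checked in EXPTIME by Theorem 3.1. This completes the proof of Theorem 5.1.

## 6 Boundedness modulo Schema

Type checking can confirm any finite upper bound, but elicitation must also recognise when there is none. Write $q_G(\bar a)=\{b\mid G\models q(\bar a,b)\}$.

**Theorem 6.1.** *Given a $\mathrm{GC}^2$ sentence $S$ and an acyclic C2RPQ $q(\bar x,y)$, one can compute a number $N$ with the following property. If $|q_G(\bar a)|>N$ for some finite $G\models S$ and some $\bar a$, then $|q_G(\bar a)|$ takes arbitrarily large values over finite models of $S$.*

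The difficulty comes from having several parameters. The paths from two parameters to their common answers can form two large trees glued along their leaves, and such a graph need not have small separators at which to pump.

We therefore separate the witnessing paths into a forest and record which identifications each answer needs. The sunflower lemma gives many answers whose identifications are independent outside a common core. Keeping only some of these answers, we obtain a patch with a long chain of small separators. We pump this patch and apply Lemma 5.4. The full proof is in Appendix A.

## 7 Discussion

**Summary.** Under (R1) and (R2), expressive source schemas do not increase the complexity of the problems studied in [2]. Neither do disjunction, multiple labels, and unary upper bounds in the target. Lower bounds above one raise type checking to coNEXPTIME, and binary numbers to coN2EXPTIME.

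**Open cases.** We show that the least interval schema is computable, but we do not determine the complexity of computing it. Our coN2EXPTIME-hardness proof uses constructors of unbounded arity. The exact complexity for binary numbers with bounded arity, or with lower bounds at most one, is left open.

## A Proofs for Boundedness

We begin with a lemma on forests. For a set $V$ of nodes, $\partial V$ denotes the nodes outside $V$ that have a neighbour in $V$.

**Lemma A.1.** *Given $k$ and $n$, one can compute $M_0$ such that the following holds. Let $Z_1,\dots,Z_{M_0}$ be pairwise disjoint nonempty sets in a forest, each with at most $k$ components. Then there are sets $V_0\supseteq\dots\supseteq V_n$ with $|\partial V_l|\le2k$, and indices $i_1,\dots,i_n$ with $Z_{i_l}\subseteq V_{l-1}\setminus V_l$.*

*Proof.* Root the forest and let $V_0$ contain all nodes. Suppose that $|\partial V|\le2k$ and that $V$ contains $M$ of the sets, with $M$ large. We find $V'\subseteq V$ with $|\partial V'|\le 2k$ that misses one of these sets and contains at least a fraction of them depending computably on $k$ alone. Repeating this $n$ times proves the lemma.

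Place a pebble in each component of each of the $M$ sets, using at most $kM$ pebbles. Repeatedly choose a lowest node whose remaining subtree has more than $M/(4k)$ pebbles, and cut that subtree off. At most $4k^2$ nodes are chosen. Add $\partial V$ to them and close under lowest common ancestors, obtaining a set $X$ of size at most $8k^2+4k$. Each component of the forest minus $X$ has at most $M/(4k)$ pebbles, has at most two neighbours in $X$, and lies either inside or outside $V$.

Greedily group the components inside $V$ that have the same neighbours in $X$. We can give each group at most $M/(2k)$ pebbles, and all but one group per neighbour set at least $M/(4k)$. There are then at most $g=4k^2+(|X|+1)^2$ groups.

At least $M-|X|$ of the sets avoid $X$, and each of those lies within $k$ groups. Hence some union $V'$ of at most $k$ groups contains at least $(M-|X|)/g^k$ of them. We have $|\partial V'|\le2k$, and $V'$ holds at most $M/2$ pebbles. If $M>2|X|$, one of the $M$ sets avoids $X$ and has no pebble in $V'$. That set is disjoint from $V'$. ∎

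*Proof of Theorem 6.1.* Here *bounded* means bounded by a number computable from $S$ and $q$. Take matches $\mu_i$, $i\in I$, of $q$ in $G\models S$ that agree on $\bar x$ and are pairwise different on $y$. We shrink $I$ several times. Each time, a sufficient size before the step is computable from the size required after it. Composing these requirements gives $N$.

**Step 1: a forest of witnesses.** Root the trees of $q$, taking $y$ as one of the roots, and direct the nontrivial atoms from child to parent. For each such atom $\alpha$ and each $i$, fix a simple witnessing path $\pi_{\alpha,i}$ in the product. By Ramsey's theorem we may assume that, for each $\alpha$, these paths are pairwise vertex-disjoint or pairwise intersecting.

Fix an index $1\in I$. Let $\alpha=\varphi(z,z')$ be a topmost atom of the intersecting kind. Since $\pi_{\alpha,1}$ meets $\pi_{\alpha,i}$, we have $\varphi(\mu_1(z),\mu_i(z'))$. We may therefore redefine every $\mu_i$ to equal $\mu_1$ on the subtree of $z$. The results are still matches, with the same values on $\bar x$ and $y$. For $\alpha$ and for each atom below it, the witnessing paths now start at one vertex, so we choose them anew within a single breadth-first tree. After doing this for all topmost intersecting atoms, the paths of each atom form a forest in its product.

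In each of these forests, contract the arcs that stay at the same node of $G$, and fold. Let $F$ be the disjoint union of the results, together with one isolated node $[z,a]$ for each variable $z$ and each value $a$ that it takes in the matches. Then $F$ is a forest with an immersion $h:F\to G$. Each node of $G$ has at most $c$ preimages, where $c$ is the total number of states and variables. The same bound follows for links.

Let $B_i$ be the set of pairs joining the two ends of each $\pi_{\alpha,i}$ to the corresponding nodes $[z,\mu_i(z)]$. It has at most $b$ pairs, where $b$ is twice the number of atoms. Once these pairs are identified, $z\mapsto[z,\mu_i(z)]$ is a match.

**Step 2: the identifications for one answer.** Let $P$ be the graph whose vertices are the ordered pairs of distinct nodes of $F$ with the same image. Pairs $(u,v)$ and $(u',v')$ are adjacent if $u,u'$ are neighbours and $v,v'$ are neighbours. Call an equivalence on $F$ *closed* if its nontrivial pairs form a union of components of $P$.

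An equivalence $E$ that relates only nodes with the same image is closed iff $h$ induces an immersion of $F/E$. Hence the least closed equivalence containing $t$ given pairs, each within a fibre of $h$, is obtained by identifying them and folding. Its quotient has cycle rank at most $t$.

Let $E_i$ be the least closed equivalence containing $B_i$. We claim that it contains at most $k_0=(2b+bc)^2$ components of $P$. It affects only the at most $2b$ trees touched by $B_i$. Remove at most $b$ links from $F/E_i$ to leave a forest, and remove their at most $bc$ preimages from $F$. The affected trees fall into at most $2b+bc$ subtrees. Each maps locally injectively into that forest, and therefore embeds in it. The images of two of them have a connected or empty intersection. So the pairs of $E_i$ from one given subtree to another lie in a single component of $P$. This proves the claim.

**Step 3: independent answers.** The sunflower lemma [5] says that a sufficiently large family of sets of size at most $k_0$, with repetitions allowed, has a subfamily of any prescribed size whose pairwise intersections coincide. We may thus assume that $E_i\cap E_j=E_0$ for all $i\ne j$. The equivalence $E_0$ is closed and is generated by one pair from each of its components. So $F_0=F/E_0$ has cycle rank at most $k_0$. Put

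$$Z_i=\{u\mid (u,v)\in E_i\setminus E_0\text{ for some }v\}\ \cup\ h^{-1}(\mu_i(y)).$$

This set is a union of $E_0$-classes, and also a union of at most $k=k_0+c$ subtrees of $F$. Since the sets $E_i\setminus E_0$ are disjoint, a node belongs to at most $c$ of the $Z_i$. When two subtrees of a rooted forest meet, one contains the top node of the other. Hence at most $kc|I|$ pairs of the $Z_i$ intersect. By Turán's theorem we can keep at least $|I|/(2kc+1)$ indices so that the $Z_i$ are pairwise disjoint.

For every nonempty $J\subseteq I$, the union $E_J=\bigcup_{i\in J}E_i$ is now a closed equivalence. Only transitivity needs checking. If $(u,v)\in E_i$ and $(v,w)\in E_j$ with $i\ne j$, then one of these pairs lies in $E_0$, since otherwise $v\in Z_i\cap Z_j$. So both lie in $E_i$ or both lie in $E_j$.

Regard the $Z_i$ as subsets of $F_0$. They are still disjoint and have at most $k$ components each. The graph $F/E_J$ arises from $F_0$ by merging nodes only within the sets $Z_i$, $i\in J$.

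**Step 4: a chain of separators.** Choose a bounded set $D$ of nodes meeting all cycles of $F_0$, and discard the indices whose $Z_i$ meets $D$. Apply Lemma A.1 to $F_0-D$, with $n$ to be fixed below. Let $J=\{i_1,\dots,i_n\}$ and $H=F/E_J$. This graph is immersed in $G$, so it is a patch with respect to $S$.

Each $Z_i$ with $i\in J$ lies inside or outside each $V_l$. The sets $V_l$ therefore descend to a chain of subsets of $H$ with $|\partial V_l|\le2k+|D|$. For each parameter $x\in\bar x$, give its node a fresh label. *Flag* the nodes $[y,\mu_i(y)]$ for $i\in J$. Every flagged node is an answer for these parameters, and each $V_{l-1}\setminus V_l$ contains one.

**Step 5: pumping.** The *colour* of a node $a$ of $G$ records its labels, loops, and type, and all numbers $\min(\deg_{\lambda,\tau}(a),\theta+1)$. There are boundedly many possible colours. Give each node of $H$ the colour of its image. Then $H$ satisfies a monadic second-order (MSO) sentence $\Theta$ saying that:

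- each node has exactly one colour, which occurs in $G$, and the patch conditions hold for these colours;
- each parameter label holds at exactly one node;
- every flagged node is an answer to $q$ for these parameters.

The signature and the quantifier rank $\rho$ of $\Theta$ are bounded. Every finite model of $\Theta$ is a patch over $G$, once the added labels are forgotten.

Let $H_l$ consist of $V_l$, the nodes of $\partial V_l$ named by constants, and the links that touch $V_l$. There are boundedly many rank-$\rho$ MSO theories of such structures. For a computable $n$, we thus find $l<l'$ such that $H_l$ and $H_{l'}$ have the same constants and the same theory.

By the composition theorem for MSO (see [11]), the rank-$\rho$ theory of two structures glued along their constants is determined by their rank-$\rho$ theories. The graph $H$ is $H_{l'}$ glued to $H-V_{l'}$. Replacing $H_{l'}$ by a fresh copy of $H_l$ therefore preserves $\Theta$, and it increases the number of flagged nodes. The fresh copy contains a copy of $V_{l'}$ with all its incident links, so the replacement can be repeated.

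We obtain patches with arbitrarily many answers. Lemma 5.4 extends them to finite models of $S$, in which all these answers persist. ∎

## B Proofs of Hardness

**A common reduction.** Given a source schema $S$, a query $p(x)$, a union of queries $Q(\bar y)$, and a number $N$, take the rules

$$A(f_A(x))\leftarrow p(x),\qquad B(f_B(\bar y))\leftarrow q(\bar y),\qquad r(f_A(x),f_B(\bar y))\leftarrow p(x)\wedge q(\bar y)$$

for all $q\in Q$. The target gives $(A,r,B)$ the interval $[N,\infty]$ and all other triples $[0,\infty]$. Type checking fails iff

$$\text{in some finite }G\models S,\ \ p\text{ has an answer and }Q\text{ has fewer than }N\text{ answers.}\tag{$*$}$$

**Tilings.** A domino system is a finite set of tiles with horizontal and vertical compatibility relations $\mathsf H,\mathsf V$. We use the following consequence of [3, Theorem 6.1.2]. For every language in NEXPTIME there are a domino system and a polynomial-time map from inputs to a nonempty tile word $w_0\dots w_{\ell-1}$ and a unary number $n\ge\ell$, with this property: for all $s,s'\ge2^n$, the input is accepted iff the torus $\mathbb Z_s\times\mathbb Z_{s'}$ has a tiling with $w_i$ at $(i,0)$ for all $i<\ell$. The same holds for N2EXPTIME with $s,s'\ge2^{2^n}$.

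In the next two proofs, the source schema forbids all edges that are not mentioned.

**Lemma B.1.** *Problem $(*)$ is NEXPTIME-hard for basic $S$, acyclic unary queries, and $N=2$.*

*Proof.* Let $s$ be the product of the first $n$ primes, $s'$ the product of the next $n$, and $M=ss'$. Identify $\mathbb Z_s\times\mathbb Z_{s'}$ with $\mathbb Z_M$ by the Chinese remainder theorem. Let $c_h,c_v,c_\epsilon\in\mathbb Z_M$ correspond to $(1,0)$, $(0,1)$, and $(0,0)$.

The schema has node labels *Cell* and *Aux*. The edge labels $d,h,v$ are permutations of the cells. Each tile $t$, and one more symbol $o$, is an edge label denoting a partial injective function from cells to *Aux*-nodes. By injectivity, $[t]=t\cdot t^-$ stays at a cell and checks that it has a $t$-edge; likewise for $[o]$.

The query $p(x)$ asks for two paths starting at $x$, matching

$$[o]\cdot\Big(\sum_t[t]\cdot d\Big)^{+}\cdot[o]\qquad\text{and}\qquad[w_0]\cdot h\cdot[w_1]\cdots h\cdot[w_{\ell-1}].$$

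The Boolean query $\mathit{err}$ asks for a path matching $[t]\cdot h\cdot[t']$ with $(t,t')\notin\mathsf H$, or $[t]\cdot v\cdot[t']$ with $(t,t')\notin\mathsf V$. For $e\in\{\epsilon,h,v\}$ and each prime $\pi\mid M$, put

$$\varphi_{e,\pi}=\sum_{\substack{0\le i,j<\pi\\ i+c_e+j\equiv0\ (\mathrm{mod}\ \pi)}}(d^\pi)^*\,d^i\,e\,d^j\,(d^\pi)^*,\qquad q_e(y)=\bigwedge_{\pi\mid M}\exists x_\pi\,([o]\cdot\varphi_{e,\pi})(x_\pi,y).$$

Let $Q$ consist of $q_\epsilon,q_h,q_v$, and $\mathit{err}\wedge\mathit{Aux}(y)$. All these queries are acyclic and of polynomial size.

Given a tiling, take $\mathbb Z_M$ as the cells and let $d,h,v$ add $1,c_h,c_v$. Give each cell an edge for its tile, and give cell $0$ the only $o$-edge. Then $p(0)$ holds and $\mathit{err}$ fails. Any answer to $q_e$ is divisible by every prime $\pi\mid M$, so $0$ is the only answer to $Q$.

Conversely, suppose $(*)$ holds and $a$ is an answer to $p$. Every cell with an $o$-edge satisfies $q_\epsilon$. So $a$ is the only such cell and the only answer to $Q$. As an *Aux*-node exists, $\mathit{err}$ fails. Put $a_i=d^i(a)$. Since $a_M$ satisfies $q_\epsilon$, we have $a_M=a$, and indices can be read modulo $M$.

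For $e\in\{h,v\}$ and $i\ge0$, choose $j\ge0$ with $i+c_e+j\equiv0\pmod M$. The cell $d^j(e(a_i))$ satisfies $q_e$, so it equals $a=d^j(a_{i+c_e})$. As $d$ is injective, $e(a_i)=a_{i+c_e}$.

The first path of $p$ must return to $a$, so every $a_i$ has a tile. Assign to each $i\in\mathbb Z_M$ a tile of $a_i$, choosing $w_j$ at position $jc_h$ as the second path permits. Since $\mathit{err}$ fails, this is a tiling. ∎

**Lemma B.2.** *Problem $(*)$ is N2EXPTIME-hard for basic $S$, acyclic queries, and $N$ in binary.*

*Proof.* Put $m=2^n$. Each cell will store two $m$-bit coordinates in the leaves of a binary tree of depth $n$. The bound on the number of answers will force leaves at equal positions to point to a common node, through which we compare them.

*The schema.* The node labels are $L_0,\dots,L_n$, *Pos*, *Val*, and *Aux*. Cells are the $L_0$-nodes and leaves are the $L_n$-nodes. The edge labels are:

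- permutations $e_1,e_2$ of the cells;
- total functions $c_0,c_1$ from $L_i$ to $L_{i+1}$ for $i<n$, and $\mathit{pos}$ from $L_n$ to *Pos*;
- *attributes* $a_1,a_2,k_1,k_2,b_1,\dots,b_n$ and one for each tile, which are total functions from the $L_i$- and *Pos*-nodes to *Val*;
- arbitrary relations $\mathit{is}_0,\mathit{is}_1$ from *Val* to *Aux*.

This schema is basic. For an attribute $a$ and a bit $\beta$, we write $a(u)=\beta$ for the query $\exists z\,(a\cdot\mathit{is}_\beta)(u,z)$. Let $c=c_0+c_1$ and $c^-=c_0^-+c_1^-$.

*The queries.* The Boolean union $\mathit{err}$ detects a *Val*-node with both an $\mathit{is}_0$-edge and an $\mathit{is}_1$-edge, or attribute values that violate one of the following conditions.

- **(E1)** For $j=1,2$, every cell has $k_j=1$, and every $L_i$-node $u$ with $i<n$ satisfies
$$a_j(u)=a_j(c_0u)\wedge a_j(c_1u),\quad k_j(c_0u)=k_j(u),\quad k_j(c_1u)=k_j(u)\wedge a_j(c_0u).$$
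- **(E2)** The node reached from a cell along $c_{\beta_1}\cdots c_{\beta_n}\cdot\mathit{pos}$ has *address* $(b_1,\dots,b_n)=(\beta_1,\dots,\beta_n)$.
- **(E3)** Each cell has a true tile attribute. True tiles are $\mathsf H$-compatible along $e_1$ and $\mathsf V$-compatible along $e_2$.

Violations of (E1) and (E3) are tree-shaped queries listing the offending values. For (E2) we use the $2n$ expressions $c^{i-1}c_\beta\,c^{n-i}\cdot\mathit{pos}\cdot b_i\cdot\mathit{is}_{1-\beta}$.

An *origin* is a cell with $a_1=a_2=1$. The query $p(x)$ says that $x$ is an origin, that $w_i$ is true at $e_1^i(x)$ for all $i<\ell$, and that an $\mathit{is}_0$-edge exists.

The union $\mathit{Diff}(y_1,y_2)$ selects pairs of *Pos*-nodes with opposite values of some $b_i$. The union $\mathit{Bad}(y_1,y_2)$ asks for $j\in\{1,2\}$ and leaves $u,u'$ with

$$\mathit{pos}(u,y_1)\wedge\big((c^-)^n\cdot e_j\cdot c^n\big)(u,u')\wedge\mathit{pos}(u',y_2)$$

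whose attribute values violate $a_j(u')=a_j(u)\oplus k_j(u)$ or $a_{3-j}(u')=a_{3-j}(u)$.

Let $\kappa=2n+2$. The $\kappa$-ary union $Q$ selects:

1. all tuples of *Val*-nodes;
2. the tuples $(y_1,y_2,\dots,y_2)$ with $\mathit{Diff}(y_1,y_2)$ or $\mathit{Bad}(y_1,y_2)$;
3. the tuples $(y,\dots,y)$ where $y$ is an origin;
4. all tuples of nodes, if $\mathit{err}$ holds.

Repeated coordinates are expressed by $\epsilon$-atoms, so $Q$ is a polynomial-size union of acyclic queries. Put $N=2^\kappa+m(m-1)+2$, and note that $N\le3^\kappa$.

*Correctness.* Suppose $(*)$ holds. The graph has at least three nodes, so $\mathit{err}$ fails by item 4. By item 1 there are at most two *Val*-nodes. As both $\mathit{is}_0$- and $\mathit{is}_1$-edges exist, there are exactly two, one for each bit. Every attribute thus has a unique Boolean value, and (E1)–(E3) hold.

By (E2), all $m$ addresses occur. Items 1–3 therefore give disjoint sets of at least $2^\kappa$, $m(m-1)$, and $1$ answers. These numbers sum to $N-1$, so all three are exact. It follows that each address belongs to one *Pos*-node, that $\mathit{Bad}(y,y)$ never holds, and that the origin is unique.

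Read the values of $a_j$ at the $m$ leaf positions below a cell as its $j$-th coordinate, with the least significant bit at the leftmost position. By (E1), $k_j$ is true at a position iff all less significant bits are 1. Also by (E1), a cell is an origin iff its coordinates are $(-1,-1)$ modulo $2^m$.

Leaves at equal positions have the same *Pos*-node. Since $\mathit{Bad}(y,y)$ fails, $e_1$ adds $(1,0)$ to the coordinates and $e_2$ adds $(0,1)$. Both are permutations, so all coordinate pairs belong to equally many cells, namely one. The cells thus form the torus $\mathbb Z_{2^m}^2$. After shifting the origin to $(0,0)$, (E3) and $p$ give the required tiling.

Conversely, given a tiling, take this torus with a separate full binary tree below each cell, one *Pos*-node per address, and two *Val*-nodes. Set the attributes as described above. Then $p$ has an answer and $\mathit{err}$ fails. Every *Bad* pair has different addresses and so already satisfies *Diff*. Hence $Q$ has exactly $N-1$ answers. ∎

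Lemmas B.1 and B.2 give the remaining lower bounds of Theorem 4.1.

*Proof of Proposition 4.2.* It is undecidable whether a domino system tiles some torus [6]. Let $S$ say that:

- $h$ and $v$ are permutations and $d$ is a partial injective function;
- the label $O$ holds exactly at the nodes without a $d$-predecessor, and some such node exists;
- each node has one tile label, and tiles are compatible along $h$ and $v$.

Put
$$\varphi=O+d^++h\cdot v\cdot\big(d^++(d^-)^+\big)\cdot h^-\cdot v^-.$$

We claim that some torus can be tiled iff $S$ has a finite model with at most one node $y$ satisfying $\varphi(y,y)$. Given a tiled torus, let $d$ list its nodes along one path. Only the first node satisfies $\varphi(y,y)$.

Conversely, in such a model the $O$-node is unique and $d$ has no cycle, so $d$ is a path through all nodes. By the last summand of $\varphi$, we have $v(h(y))=h(v(y))$ at every node except possibly the $O$-node. Two permutations cannot differ at exactly one point, so $h$ and $v$ commute. For any node $a$, assigning to $(i,j)$ the tile of $h^i(v^j(a))$ is then a doubly periodic tiling. This proves the claim.

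Without (R1), apply the common reduction with $p=\epsilon(x)$, $Q=\{\varphi(y,y)\}$, and $N=2$. Without (R2), use the acyclic rules

$$A(f(x))\leftarrow\epsilon(x),\qquad C(g(y,y'))\leftarrow\epsilon(y)\wedge\epsilon(y'),$$
$$B(g(y,y'))\leftarrow\epsilon(y,y'),\qquad r(f(x),g(y,y'))\leftarrow\epsilon(x)\wedge\varphi(y,y'),$$

and the target $\neg A\vee\exists^{\ge2}r.\{B\}$. In both cases, type checking fails iff some torus can be tiled. ∎
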